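# Information Revelation Through Block Signalling: Sharp Bounds on the Gain from Following

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deori and Kulkarni showed that a receiver who wants to recover a strategic sender's symbol does at least as well by following as by leading. We determine how large this gain can be for long words over $q$ symbols, with additive utilities, deterministic strategies and a noiseless channel. The growth rate of informativeness never exceeds $q/2$ times the information extraction capacity, and almost every skew-symmetric utility attains this factor. Our main result concerns rock–paper–scissors utilities, which are given by tournaments. For a uniformly random tournament, the growth rate of informativeness is $(1+o(1))\,q/(2\sqrt{\log_2 q})$ with high probability as $q\to\infty$, whereas the capacity is $1$. No tournament exceeds this rate by more than a factor $2+o(1)$. We also show that a gain of $q^{1-O(\varepsilon)}/\mathrm{polylog}\,q$ survives every entrywise $\varepsilon$-perturbation of the random utility.

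## 1. Introduction

A sender whose interests conflict with those of a receiver may still be unable to hide what it knows. Deori and Kulkarni [1] exhibit a sender with rock–paper–scissors preferences on three symbols. When this sender commits first, it reveals all three symbols in every equilibrium. When the receiver commits first, it can secure only one.

They prove that following is never worse for the receiver, and leave the large blocklength regime as a task for the future. In that regime the sender has a new option. It can offset a loss in one coordinate by a gain in another, and so pool words whose letters cannot be pooled separately. We ask how much of the receiver's advantage survives this.

### 1.1 Main findings

Let $\mathcal I_\infty(U)$ be the growth rate of the least number of words recovered in an equilibrium when the sender, with utility $U$, leads. Let $\Xi(U)$ be the corresponding rate when the receiver leads. The theorem of [1], applied to blocks, gives $\Xi\le\mathcal I_\infty$. For single symbols the ratio of the two quantities can be $q$.

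Our first finding (Theorem 3.2) is that the largest value of $\mathcal I_\infty/\Xi$ is exactly $q/2$. It is attained by every skew-symmetric utility whose entries above the diagonal are linearly independent over $\mathbb Q$.

Our main finding (Theorem 4.1) concerns utilities with values $\pm1$ given by a tournament, as in the example of [1]. These all have $\Xi=1$. For a random tournament, with high probability,
$$\mathcal I_\infty(U)=(1+o(1))\,\frac{q}{2\sqrt{\log_2 q}} .$$
The substance is the lower bound, which holds at every blocklength, however large compared with $q$. It shows that the sender can do essentially no better than to pair up coordinates.

Finally, the large gain does not depend on exact ties. Theorem 5.1 gives a gain of $q^{1-20\varepsilon}/\ln^{16}q$ for all utilities within $\varepsilon$ of the random tournament.

### 1.2 Related work

The capacity $\Xi$ is due to Vora and Kulkarni [3]. The sequel [2] of [1] treats single symbols and a receiver who maximizes the probability of recovery. Neither paper studies $\mathcal I_\infty$.

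The best earlier bound that we know for our main problem comes from coding theory. Words pooled by a tournament sender are at even Hamming distances, so Delsarte's bound for codes with few distances [4] gives $\mathcal I_\infty\ge\sqrt q/2$. A similar square-root barrier arises for the Shannon capacity of a random graph, which Alon conjectured to be logarithmic [5]. Our theorem establishes the analogous behaviour for pools, with the exact constant. It does not settle Alon's conjecture.

Several ingredients are borrowed.

- The threshold $4\log_2q$ and its moment calculations parallel the work of Chatterjee and Diaconis on common induced subgraphs [6]. We extend the existence of such structures to all large subsets in the manner of Bollobás [7].
- Lemma 3.1 uses Moore's argument for flat bilinear forms [8].
- Inequality (5) is a form of entropic independence [9]. Obtaining it from an extremal choice resembles the passage to a spread subfamily in [10].
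- Section 5 uses the familiar regularization of a tree and a letter-by-letter coupling in the style of Marton [11].

Section 2 sets up the problem and Section 3 treats general senders. Section 4 proves the main result, Section 5 treats perturbations, and Section 6 concludes.

## 2. Problem formulation and background

### 2.1 Problem formulation

Let $\mathcal X=\{0,\dots,q-1\}$ with $q\ge2$, and let $U:\mathcal X^2\to\mathbb R$. The sender observes $x\in\mathcal X^n$. If the receiver decodes $\hat x$, the sender obtains $U_n(\hat x,x)=\sum_iU(\hat x_i,x_i)$.

The sender commits to a map $s:\mathcal X^n\to\mathcal X^n$. The receiver replies with a map $g$ maximizing the number of $x$ with $g(s(x))=x$. An equilibrium strategy maximizes, for every $x$, the sender's worst utility over these replies.

**Definition 2.1 (Sender graphs).** Distinct words $x,y$ are adjacent in the *strong sender graph* $G_F^n$ if both $U_n(y,x)\ge U_n(x,x)$ and $U_n(x,y)\ge U_n(y,y)$. They are adjacent in the *weak sender graph* $G_L^n$ if at least one of these holds.

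By [1, Section 4], the least number $\mathcal I_n(U)$ of words recovered in an equilibrium is the vertex clique cover number of $G_F^n$. By [3], a receiver who leads recovers $\alpha(G_L^n)$ words. Put
$$\mathcal I_\infty(U)=\lim_n\mathcal I_n(U)^{1/n},\qquad \Xi(U)=\lim_n\alpha(G_L^n)^{1/n}.$$
The first limit exists because a product of cliques is a clique. The second exists by [3].

**Definition 2.2 (Pools and tournament senders).** For skew-symmetric $U$, a *pool* is a nonempty set $A\subseteq\mathcal X^n$ with $U_n(x,y)=0$ for all $x,y\in A$. A *tournament sender* is a skew-symmetric $U$ with $U(a,b)=\pm1$ for $a\ne b$. It is *random* if the entries above the diagonal are independent uniform signs.

For skew-symmetric $U$, the graph $G_L^n$ is complete and the cliques of $G_F^n$ are the pools. Hence
$$\Xi(U)=1,\qquad \mathcal I_n(U)\ge q^n/\max\{|A|:A\subseteq\mathcal X^n\text{ a pool}\}.\tag{1}$$

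### 2.2 Notation and prior results

Entropy $H$ and divergence $D$ are in nats. We write $C$ for absolute constants, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms. The submatrix of $U$ on $S\times S'$ is $U[S,S']$, and $U[S]=U[S,S]$. "With high probability" (w.h.p.) refers to $q\to\infty$.

We use the following standard facts [12, 13].

- **(F1)** Let $\xi$ be uniform on $\{\pm1\}^d$. The product $\mathbb P[\xi\in\mathcal B]\,\mathbb P[\operatorname{dist}(\xi,\mathcal B)\ge s]$ is at most $e^{-s^2/4d}$ for $\mathcal B\subseteq\{\pm1\}^d$ and Hamming distance. It is at most $e^{-s^2/16}$ for convex $\mathcal B\subseteq\mathbb R^d$ and Euclidean distance.
- **(F2)** An $m\times m$ matrix with independent entries, each zero, a uniform sign or a standard Gaussian, has expected operator norm at most $C\sqrt m$.
- **(F3)** (Sudakov) If a finite set $\mathcal B\subseteq\mathbb R^d$ is $r$-separated and $G$ is standard Gaussian, then $r\sqrt{\ln|\mathcal B|}\le C\,\mathbb E\max_{B\in\mathcal B}\langle G,B\rangle$.
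- **(F4)** If a random set contains each word of $T\subseteq\mathcal X^n$ with probability at least $\pi$, then some $1+(n\ln q)/\pi$ or fewer of its outcomes cover $T$. This is the union bound.

## 3. The largest gain from following

The *joint type* of two words is the matrix $T_{ab}=|\{i:x_i=a,\ y_i=b\}|$. We first bound families in which it is always symmetric. The bound does not depend on $q$.

**Lemma 3.1 (Symmetric joint types).** If every two words of $A\subseteq\mathcal X^n$ have a symmetric joint type, then $|A|\le2^n$.

*Proof.* Represent words by their $n\times q$ indicator matrices, and let $V$ be the real span of these. By hypothesis and bilinearity, $X^{\top}Y=Y^{\top}X$ for all $X,Y\in V$. Choose $v\in\mathbb R^q$ maximizing the dimension of $Vv=\{Yv:Y\in V\}$.

Suppose $X\in V$ has $Xv=0$ but $Xw\neq0$ for some $w$. For every $Y\in V$ we have $\langle Xw,Yv\rangle=w^{\top}Y^{\top}Xv=0$, so $Xw\notin Vv$. Let $Y_1v,\dots,Y_rv$ be a basis of $Vv$. For small $t\ne0$, the vectors $Y_j(v+tw)$ and $X(v+tw)/t=Xw$ are linearly independent. This contradicts the choice of $v$.

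So $X\mapsto Xv$ is injective and $\dim V\le n$. Some $\dim V$ matrix entries determine an element of $V$, so $V$ contains at most $2^n$ zero-one matrices. ∎

**Theorem 3.2 (The largest gain is $q/2$).** Every utility satisfies $\mathcal I_\infty(U)\le\frac q2\,\Xi(U)$. If $U$ is skew-symmetric and its entries above the diagonal are linearly independent over $\mathbb Q$, then $\Xi(U)=1$ and $\mathcal I_\infty(U)=q/2$.

*Proof.* Put $\sigma_{ab}=U(a,b)+U(b,a)-U(a,a)-U(b,b)$. If $x,y$ have a symmetric joint type $T$, then
$$U_n(y,x)-U_n(x,x)=U_n(x,y)-U_n(y,y)=\sum_{a<b}T_{ab}\sigma_{ab}.$$
Suppose some $\sigma_{ab}<0$. The words of $\{a,b\}^n$ with $\lfloor n/2\rfloor$ letters $a$ are then independent in $G_L^n$. Hence $\Xi\ge2$, while $\mathcal I_\infty\le q$.

Otherwise, distinct words with a symmetric joint type are adjacent in $G_F^n$. For uniform $c\in\mathbb Z_q^n$, the box $\prod_i\{c_i,c_i+1\}$ contains a given word with probability $(2/q)^n$. Fixing the counts $|\{i:c_i=x_i=a\}|$ for all $a$ splits a box into at most $(n+1)^q$ cliques. By (F4), $\mathcal I_\infty\le q/2$.

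For the second claim, $U_n(x,y)=\sum_{a<b}U(a,b)(T_{ab}-T_{ba})$ vanishes only when $T$ is symmetric. Apply Lemma 3.1 and (1). ∎

*Example 3.1.* Let $U$ be the cyclic tournament on three symbols from [1], for which $\mathcal I_1=3$. For two words of the same type, $T-T^{\top}$ is skew-symmetric with zero row sums, so it is a multiple of $U$. Thus $U_n(x,y)=0$ forces $T=T^{\top}$. Pools therefore have at most $(n+1)^32^n$ words, and $\mathcal I_\infty=3/2$. Full revelation does not persist in blocks. □

## 4. Informativeness of tournament senders

From now on $k=4\log_2q$.

**Theorem 4.1 (Tournament senders).**

1. Every tournament sender has $\mathcal I_1=q$, $\Xi=1$ and $\mathcal I_\infty\le(1+o(1))\,q/\sqrt{\log_2q}$.
2. Fix $\varepsilon\in(0,1/2]$. W.h.p., a random tournament sender has, for every $n\ge1$, no pool of $(e^{2\varepsilon}\sqrt k)^n$ or more words, and
$$e^{-2\varepsilon}\,\frac q{\sqrt k}\le\mathcal I_\infty(U)\le(1+\varepsilon)\,\frac q{\sqrt k}.$$

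Section 4.1 proves the upper bounds on $\mathcal I_\infty$. To bound pools, we place a regular distribution on a large pool and show that it uses $O(k)$ symbols per coordinate. We then show that its coordinates are nearly matched in pairs. This reduces the problem to sets of $O(k)$ symbols, where a union bound is available.

### 4.1 Equilibria that conceal information

**Definition 4.1 (Mirror).** A *mirror* of size $m$ in $W\subseteq\mathcal X$ is a set $S\subseteq W$ of $m$ symbols with a map $\phi:S\to W$ such that $U(\phi a,\phi b)=-U(a,b)$ for all $a,b\in S$.

For a tournament sender, $\phi$ is injective and $\{(a,\phi a):a\in S\}$ is a pool of length two.

**Lemma 4.2 (Mirrors give small covers).** If every set of $w$ symbols contains a mirror of size $m$, then $\mathcal I_\infty\le q/\sqrt m+w$.

*Proof.* Below, polynomials in $n$ may depend on $q$. Fix a word $x$. While at least $w$ symbols each occur twice or more among the unused positions, take a mirror in these symbols. Use up $m$ disjoint pairs of positions carrying $(a,\phi a)$, $a\in S$. Let $n_1$ positions be used in all.

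Permuting the contents of pairs that belong to the same mirror produces a pool inside the type class of $x$. A mirror used $r$ times gives $(rm)!/r!^m\ge m^{rm}/(rm+1)^m$ arrangements. So the pool has at least $m^{n_1/2}/\mathrm{poly}(n)$ words.

All but at most $q$ unused positions carry symbols from a set of size less than $w$. So the type class has at most $\mathrm{poly}(n)\binom n{n_1}q^{n_1}w^{n-n_1}$ words. The ratio of the two sizes is at most $\mathrm{poly}(n)(q/\sqrt m+w)^n$. Apply (F4) to a random coordinate permutation of the pool, and sum over types. ∎

Take $w=\lceil q/\ln q\rceil$. Any $w$ symbols contain a transitive subtournament of size at least $\log_2w$, and reversing its order gives a mirror. This proves the bound in part 1 of Theorem 4.1. The other claims of part 1 follow from (1) and the absence of edges in $G_F^1$. The upper bound in part 2 follows from the next lemma.

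**Lemma 4.3 (Large mirrors are everywhere).** W.h.p., every set of $w$ symbols contains a mirror of size $m=\lfloor(1-\varepsilon)k\rfloor$.

*Proof.* Fix the set, and take in it disjoint parts $W_1,W_1',\dots,W_m,W_m'$ of size $r=\lfloor w/2m\rfloor=q^{1-o(1)}$. A selection of $a_s\in W_s$ and $a_s'\in W_s'$ *succeeds* if $U(a_s,a_t)=-U(a_s',a_t')$ for all $s<t$. Let $Y$ count the successes.

If two selections agree in both $a_s$ and $a_s'$ for exactly $J$ indices, both succeed with probability $2^{-2\binom m2+\binom J2}$. With $J\sim\mathrm{Bin}(m,r^{-2})$, this gives
$$\mathbb EY^2/(\mathbb EY)^2=\mathbb E\,2^{\binom J2}\le(1+2^{m/2}r^{-2})^m=1+o(1).$$

There are at most $m^2r^2$ pairs $f$ of symbols in which both symbols are from different parts on the same side. Let $Y_f$ count the successes containing $f$, so $\mathbb EY_f=\mathbb EY/r^2$. For two selections through $f$ we have $J\le J'+2$ with $J'\sim\mathrm{Bin}(m-2,r^{-2})$. Since $\binom{J'+2}2\le1+J'(m+1)/2$, the same calculation gives $\mathbb EY_f^2\le3(\mathbb EY)^2/r^4$.

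So with probability at least $1/2$, both $Y\ge\mathbb EY/2$ and $\sum_fY_f^2\le12m^2(\mathbb EY)^2/r^2$. By Cauchy–Schwarz, at least $r^2/(48m^2)=q^{2-o(1)}$ signs must then be reversed to destroy all successes. By (F1), $\mathbb P[Y=0]\le\exp(-q^{2-o(1)})$. Take a union bound over at most $2^q$ sets. ∎

### 4.2 Three properties of a random tournament

Randomness enters the rest of the paper only through the following lemma. We extend $U$ bilinearly to vectors in $\mathbb R^{\mathcal X}$.

**Lemma 4.4 (Typical tournaments).** There is $\gamma=\gamma(\varepsilon)>0$ such that w.h.p. the following hold.

- **(P1)** For every $S$ of size $m$ there is a matrix $Z$ with $\|Z\|\le C\sqrt m$ and $\|U[S]-Z\|_F\le C\sqrt{m\ln q}$.
- **(P2)** For all $S,S'$ of size $m$ and all subprobability vectors $(\xi^a)_{a\in S}$, $(\zeta^b)_{b\in S'}$ on $\mathcal X$,
$$\sum_{a,b}U(a,b)\,U(\xi^a,\zeta^b)\ge-C\sqrt{m\ln q}\,\Big(\sum_a\|\xi^a\|_1+\sum_b\|\zeta^b\|_1\Big).$$
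- **(P3)** Let $m=\lceil(1+\varepsilon)k\rceil$. For every $S$ of size $m$, every $\phi:S\to\mathcal X$ and every equivalence relation $\equiv$ on $S$, the matrix $B(a,b)=U(a,b)+\mathbf 1[a\equiv b]\,U(\phi a,\phi b)$ has $\|B\|_{\rm tr}>\gamma m^{3/2}$.

*Proof of (P1).* By (F2), $U[S]$ lies with probability at least $1/2$ in the convex set of skew-symmetric matrices of norm at most $C\sqrt m$. Apply (F1) with $s^2=48m\ln q$, and take a union bound over $S$ and $m$.

*Proof of (P2).* Consider sets $S_1,S_2$ with $|S_1|+|S_2|=s$ and maps $\phi:S_1\to\mathcal X$, $\psi:S_2\to\mathcal X$. We first show that w.h.p., for all such choices,
$$\sum_{a\in S_1,\,b\in S_2}U(a,b)U(\phi a,\psi b)\ge-Cs^{3/2}\sqrt{\ln q}.\tag{2}$$
Terms with $(\phi a,\psi b)=(a,b)$ are nonnegative, and at most $s$ terms have $(\phi a,\psi b)=(b,a)$. Every other nonzero term is a product of the signs of two different pairs, $f=\{a,b\}$ and $f'$.

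Split these terms according to whether $a<b$. In each half, the arcs $f\to f'$ form a loopless digraph of out-degree at most one, which has a proper 3-colouring. Group the terms by the colour of $f$. Given the signs of the other colours, the terms of a group are independent uniform signs. By Hoeffding's inequality, each of the six groups has sum below $-4s^{3/2}\sqrt{\ln q}$ with probability at most $q^{-8s}$. There are at most $(s+1)q^{2s}$ choices, so (2) follows.

Now let each $a$ independently choose $\phi a$ according to $\xi^a$, dropping out with the remaining probability. Choose $\psi b$ from $\zeta^b$ likewise. Apply (2) to the survivors, use $s^{3/2}\le s\sqrt{2m}$, and take expectations.

*Proof of (P3).* We first count the possible $B$, which have entries in $\{0,\pm1,\pm2\}$ and trace norm at most $\gamma m^{3/2}$. For Gaussian $G$, (F2) gives $\mathbb E\max_B\langle G,B\rangle\le C\gamma m^2$. By (F3), a maximal $\sqrt\gamma\,m$-separated family has at most $e^{C\gamma m^2}$ members. Every $B$ differs from some member in at most $\gamma m^2$ positions. So for small $\gamma$ there are at most $2^{\varepsilon m^2/16}$ possible $B$.

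Fix $S,\phi,\equiv$ and $B$, and let $\phi$ have $j$ periodic points in $S$. Each pair $f\subseteq S$ gives one equation. Discard the at most $m/2$ pairs swapped by $\phi$. Each remaining equation determines the sign of $f$, either outright or from the sign of a different pair $\phi(f)$.

The cycles of this dependence are disjoint, have length at least two, and consist of pairs of periodic points. Discarding at most $j^2/4$ further equations removes them all. Hence the equations hold with probability at most $2^{-m^2/2+j^2/4+m}$.

There are at most $q^{2m-j}m^{O(m)}$ choices of $(S,\phi,\equiv)$ with this $j$. Since $j^2\le jm$ and $\log_2q\le m/(4+4\varepsilon)$,
$$(2m-j)\log_2q-\frac{m^2}2+\frac{j^2}4\le-\frac{(2m-j)m}4\cdot\frac{\varepsilon}{1+\varepsilon}\le-\frac{\varepsilon m^2}8 .$$
The union bound therefore tends to zero. ∎

### 4.3 Regular distributions on a pool

A *cell* is a pair $u=(i,a)$ of a coordinate and a symbol. A word $x$ *contains* the cells $(i,x_i)$, and $\chi(x)$ is their indicator vector. For a vector $y$ indexed by cells, $y_{[l]}$ is its block at coordinate $l$. Put
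$$\Omega(y,y')=\sum_lU(y_{[l]},y'_{[l]}),\qquad\text{so that}\quad\Omega(\chi(x),\chi(x'))=U_n(x,x').$$

Let $p$ have probability distributions as its blocks. For $y$ supported where $p>0$, put
$$\|y\|_p^2=\sum_vy_v^2/p_v,\qquad\|y\|_\circ^2=\sum_l\|y_{[l]}\|_1^2 .$$
Cauchy–Schwarz gives $\|y\|_\circ\le\|y\|_p$. For any families $(y^a)$ and $(\tilde y^b)$, with the $y^a$ supported where $p>0$,
$$\big\|\big(\Omega(y^a,\tilde y^b)\big)_{a,b}\big\|_{\rm tr}\le\Big(\sum_a\|y^a\|_p^2\Big)^{1/2}\Big(\sum_b\|\tilde y^b\|_\circ^2\Big)^{1/2}.\tag{3}$$
Indeed, $\Omega(y,\tilde y)$ is the inner product of $(y_v/\sqrt{p_v})_v$ with $(\sqrt{p_v}\,(\Omega\tilde y)_v)_v$. The latter has length at most $\|\tilde y\|_\circ$ because $|U|\le1$. By skew-symmetry, the two arguments may exchange roles.

**Lemma 4.5 (Heavy and light parts).** Let $\tilde p$ also have probability distributions as its blocks, with $d=\sum_lD(\tilde p_{[l]}\|p_{[l]})<\infty$, and let $\rho\ge e^2$. Write $\tilde p-p=h+z$, where $h_v=\tilde p_v$ if $\tilde p_v>\rho p_v$ and $h_v=0$ otherwise. Then
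$$\|h\|_\circ^2\le\|h\|_1\le2d/\ln\rho,\qquad\|z\|_p^2\le2\rho d.\tag{4}$$

*Proof.* We have $d=\sum_vp_v\varphi(\tilde p_v/p_v)$ with $\varphi(r)=r\ln r-r+1$. For $r>\rho$, $\varphi(r)\ge\frac12r\ln\rho\ge1$, and on these cells $z_v=-p_v$. For $r\le\rho$, $\varphi(r)\ge(r-1)^2/2\rho$. Finally, each block of $h$ has mass at most one. ∎

Let $X$ have distribution $\mu$ on a pool $A$, with marginals $\mu_i$. Put $p=\mathbb E\chi(X)$, and keep only the $N=N(\mu)$ cells with $p_u>0$. Let $p^u=\mathbb E[\chi(X)\mid X\text{ contains }u]$, and define the correlation matrix
$$R_{uv}=\sqrt{p_u/p_v}\,(p^u_v-p_v).$$

**Definition 4.2 (Regular distribution).** For $\lambda\in(0,1]$ and $\tau\in[0,1]$, call $\mu$ *$(\lambda,\tau)$-regular* if, among all distributions on $A$, it maximizes
$$F(\mu)=H(\mu)-\lambda\sum_iH(\mu_i)-\tau N(\mu).$$
A maximizer exists by upper semicontinuity. We write $L=1/\lambda$.

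**Lemma 4.6 (Consequences of regularity).** For any tournament sender and any $(\lambda,\tau)$-regular $\mu$:

1. $\sum_lD(p^u_{[l]}\|p_{[l]})\le L\ln(1/p_u)$ and $p_u\ge\tau/2$ for every cell $u$.
2. $\Omega(p^u-p,\,p^v-p)=0$ for all cells $u,v$.
3. $R$ is positive semidefinite, $\|R\|\le L$, $\operatorname{tr}R=N-n$ and $\operatorname{rank}R\le(N+n)/2$.

*Proof.* Stationarity shows that $-\ln\mu(x)+\lambda\sum_i\ln\mu_i(x_i)$ is constant on the support of $\mu$. Average it against $\mu$ and against any $\nu\ll\mu$, and use $F(\nu)\le F(\mu)$. This gives
$$\lambda\sum_iD(\nu_i\|\mu_i)+\tau\big(N(\mu)-N(\nu)\big)\le D(\nu\|\mu).\tag{5}$$
Conditioning on the presence of $u$ gives the first claim of part 1. If $p_u<1$, conditioning on its absence gives $\tau\le-\ln(1-p_u)$, and hence the second.

The form $\Omega$ vanishes on the span $V$ of the vectors $\chi(x)$, $x\in\operatorname{supp}\mu$. This gives part 2.

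A tournament matrix of order $j$ is congruent modulo 2 to the all-ones matrix plus the identity, so its rank is at least $j-1$. Thus $\Omega$ has rank at least $N-n$ on the $N$ cells, and $\dim V\le N-(N-n)/2$. Since $R$ is the covariance matrix of $\chi(X)$ rescaled on both sides, this bounds its rank. Its trace is $\sum_u(1-p_u)=N-n$.

Finally, take $\nu=(1+sf)\mu$ in (5) with $\mathbb Ef=0$, and let $s\to0$. We get $\sum_up_u\mathbb E[f\mid u]^2\le L\,\mathbb Ef^2$. So the map $M:f\mapsto\big(\mathbb E[f\cdot(\chi_u-p_u)]/\sqrt{p_u}\big)_u$ on $L^2(\mu)$ has $\|M\|^2\le L$, and $R=MM^*$. ∎

**Proposition 4.7 (Square-root bound).** For any tournament sender, every distribution $\mu$ on a pool satisfies
$$H(\mu)\le\tfrac12\sum_iH(\mu_i)+2n.$$
In particular, a pool whose words agree outside a set $I$ of coordinates, and use at most $K_i$ symbols at each $i\in I$, has at most $\prod_{i\in I}e^2\sqrt{K_i}$ words.

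*Proof.* Let $\Phi(\lambda)$ be the maximum of $F$ with $\tau=0$. It is convex and Lipschitz, and $\Phi(1)=0$. Where it is differentiable, $-\Phi'(\lambda)=\sum_iH(\mu_i)$ for a maximizer $\mu$.

Lemma 4.6 gives $N-n\le(N+n)/2\lambda$. So for $\lambda>1/2$ we have $N\le3n/(2\lambda-1)$. Since $\sum_iH(\mu_i)\le n\ln(N/n)$,
$$\Phi(1/2)\le n\int_{1/2}^1\ln\frac3{2\lambda-1}\,d\lambda<2n .$$
For the last claim, delete the constant coordinates and take $\mu$ uniform. ∎

### 4.4 Reducing the alphabet

Assume from now on that (P1)–(P3) hold. Let $\mu$ be $(\lambda,\tau)$-regular with $0<\tau\le e^{-10}$. Split $p^u-p=h^u+z^u$ as in Lemma 4.5, with $\rho=\tau^{-1/5}$. By Lemma 4.6,
$$\|h^u\|_1\le20L,\qquad\|z^u\|_p^2\le CL\tau^{-1/4}.\tag{6}$$
Expand $\Omega(h^u+z^u,h^v+z^v)=0$ and apply (3) to the three terms involving $z$. For any set of $m$ cells this gives
$$\big\|\big(\Omega(h^u,h^v)\big)_{u,v}\big\|_{\rm tr}\le CL\tau^{-1/4}m.\tag{7}$$

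Call $u$ *rare* if $p_u<1/\rho$. At most $\rho$ cells per coordinate are not rare. For rare $u$, the block of $h^u$ at the coordinate of $u$ is the unit vector $\mathbf 1_u$.

**Lemma 4.8 (Few symbols per coordinate).** Each marginal of $\mu$ is supported on at most $CL^2(k+\tau^{-1/2})$ symbols.

*Proof.* Let $S$ be the set of the $m$ rare symbols at coordinate $i$, and write $h^a$ for $h^{(i,a)}$. The matrix in (7) is
$$B=U[S]+\sum_{l\ne i}B_l,\qquad B_l(a,b)=U(h^a_{[l]},h^b_{[l]}).$$
We have $\|B_l\|_F\le\sum_a\|h^a_{[l]}\|_1$, so $\|B\|_F\le CLm$ by (6). Applying (P2) to each $B_l$ gives
$$\langle U[S],B\rangle\ge m(m-1)-CLm\sqrt{m\ln q}.$$
On the other hand, (P1) and (7) give
$$\langle U[S],B\rangle\le\|Z\|\,\|B\|_{\rm tr}+\|U[S]-Z\|_F\|B\|_F\le CLm^{3/2}\big(\tau^{-1/4}+\sqrt{\ln q}\big).$$
Comparing the two bounds gives $m\le CL^2(k+\tau^{-1/2})$. The other symbols number at most $\rho\le\tau^{-1/2}$. ∎

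We now increase the penalties gradually, so that little entropy is lost.

**Proposition 4.9 (Reduction to $O(k)$ symbols).** There is a constant $t_0=t_0(\varepsilon)$ with the following property. Suppose a pool $A$ has $|A|\ge(e^{2\varepsilon}\sqrt k)^n$, and $\mu$ is $(t_0^{-1/10},\,t_0^{-11/10}/k)$-regular on $A$. Then $\mu$ uses at most $t_0k$ symbols per coordinate, and
$$H(\mu)\ge n\big(\tfrac12\ln k+\varepsilon\big).\tag{8}$$

*Proof.* Put $t_j=2^jt_0$, $\lambda_j=t_j^{-1/10}$ and $\tau_j=t_j^{-11/10}/k$. Choose $J\ge0$ with $t_Jk\ge q$. For $0\le j\le J$ let $\mu^j$ be $(\lambda_j,\tau_j)$-regular on $A$, with $\mu^0=\mu$. Let $\mu^{J+1}$ be uniform on $A$.

By Lemma 4.8, for $j\le J$ the distribution $\mu^j$ uses at most $Ct_j^{3/4}k$ symbols per coordinate. This is at most $t_jk/2$ when $t_0$ is large. So for every $j\le J$, $\mu^{j+1}$ uses at most $t_jk$ symbols per coordinate.

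Compare $\mu^j$ with $\mu^{j+1}$ in the objective that $\mu^j$ maximizes. Proposition 4.7 gives
$$H(\mu^j)-\lambda_j\big(2H(\mu^j)-4n\big)\ge F(\mu^j)\ge F(\mu^{j+1})\ge H(\mu^{j+1})-\lambda_jn\big(\ln(t_jk)+1\big).$$
With $E_j=H(\mu^j)/n-\frac12\ln k$, this reads
$$(1-2\lambda_j)E_j\ge E_{j+1}-\lambda_j(\ln t_j+5).$$
Take $t_0$ so large that $\sum_j\lambda_j(\ln t_j+5)\le\varepsilon$. Since $E_{J+1}\ge2\varepsilon$, downward induction shows that every $E_j$ is positive and that $E_0\ge\varepsilon$. ∎

### 4.5 Large pools are nearly matched

*Proof of the bound on pools in Theorem 4.1.* Suppose that $|A|\ge(e^{2\varepsilon}\sqrt k)^n$, and take $\mu$ from Proposition 4.9. Put $K=t_0k$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$ with $\varepsilon$ fixed, and are **uniform in $n$ and $A$**. We have
$$N\le nK,\quad1/p_u=O(k),\quad\|h^u\|_1=O(1),\quad\|z^u\|_p^2=O(k^{1/4}),\quad\rho=O(k^{1/5}).$$
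The condition $p^u_v>\rho p_v$ is symmetric in $u$ and $v$. Hence
$$w_{uv}:=h^u_vh^v_u=p_u(h^u_v)^2/p_v .$$
Let $\eta=(\ln k)^{-1/4}$. Call distinct cells *linked*, written $u\sim v$, if $w_{uv}\ge\eta^2$. Linked cells lie in different coordinates. Each cell has at most $\Delta=\lceil\max_u\|h^u\|_1/\eta^2\rceil+2=O(\sqrt{\ln k})$ links.

**Step 1: few cells lie in large components.** Consider the graph of links among the $n$ cells of a word $x$ in the support of $\mu$. Let $\beta(x)$ be the number of cells in components of size at least three.

A word with $\beta(x)=\beta$ can be described as follows.

- Give one root in each such component: at most $2^nK^{\beta/3}$ choices.
- Give depth-first traversals of these components: at most $(\Delta+1)^{2\beta}$ choices.
- Give the remaining letters: at most $(e^2\sqrt K)^{n-\beta}$ choices, by Proposition 4.7.

Therefore
$$H(\mu)\le O(n\ln\Delta)+\Big(\frac n2-\frac{\mathbb E\beta(X)}6\Big)\ln K .$$
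With (8), this gives $\mathbb E\beta(X)=O(n\ln\Delta/\ln k)$.

Let $s_u=\sum_{v\sim u}h^u_v$. This is the expected number of cells of $X$ linked to $u$, given that $X$ contains $u$. If two such cells are present, then $u$ is counted by $\beta$. Using $1/p_u=O(k)$,
$$\sum_u(s_u-1)_+\le O(\Delta k)\,\mathbb E\beta(X)=o(nk).\tag{9}$$

**Step 2: most cells have a partner.** By Lemma 4.6,
$$\sum_{u,v}R_{uv}^2\ge\frac{(N-n)^2}{(N+n)/2}\ge2N-6n .$$
Also $R_{uv}^2\le w_{uv}+p_u(z^u_v)^2/p_v$, and the last terms sum to $O(nk^{1/4})$ because $\sum_up_u=n$. The diagonal terms $w_{uu}$ sum to at most $N$. For distinct unlinked cells, $w_{uv}\le\eta(h^u_v+h^v_u)/2$, so these terms sum to $O(\eta N)=o(nk)$. Hence
$$\sum_u\sum_{v\sim u}w_{uv}\ge N-o(nk).\tag{10}$$

Let $u^*$ maximize $h^u_v$ over $v\sim u$. Put $g_u=h^u_{u^*}$ and $c_u=w_{uu^*}$, with $g_u=c_u=0$ if $u$ has no link. By the AM–GM inequality, the left side of (10) is at most
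$$\sum_u\sum_{v\sim u}(h^u_v)^2\le\sum_ug_us_u\le\sum_u\big(g_u+(s_u-1)_+\big).$$
So $\sum_u(1-g_u)=o(nk)$, and then $\sum_u(s_u-g_u)=o(nk)$ by (9). Since $\sum_{v\sim u}w_{uv}\le c_u+s_u-g_u$, (10) also gives $\sum_u(1-c_u)=o(nk)$.

Define the defect
$$d_u=(s_u-1)_++(1-c_u)+\sum_{v\ne u,\ v\not\sim u}w_{uv}.$$
We have shown that there is $\delta=o(1)$ with $\sum_ud_u\le\delta^2nk$, and we may assume $\rho\le\delta k$. Call $u$ *sound* if it is rare and $d_u\le\delta$. Call it *good* if $u$ and $u^*$ are both sound, and *bad* otherwise.

At most $2\delta nk$ cells are unsound. A sound $u$ has $h^u_{u^*}\ge1-\delta$ and $h^{u^*}_u\ge1-\delta$. So at most $2s_v\le2+2d_v$ sound cells have $u^*=v$, and at most $8\delta nk$ cells are bad.

For good $u$ we have $u^{**}=u$, since otherwise $s_{u^*}\ge2-2\delta>1+\delta$. Thus $*$ is a perfect matching of the good cells.

**Step 3: each coordinate has at most $k'=(1+\varepsilon)k$ good cells.** For good $u$, write $h^u=\mathbf 1_u+\mathbf 1_{u^*}+y^u$. Then $y^u_u=0$. The unlinked cells contribute at most $\delta/p_u$ to $\|y^u\|_p^2$. On the linked cells, $y^u$ has $\ell_1$-norm at most $3\delta$. Hence $\|y^u\|_p^2=O(\delta k)$.

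Suppose coordinate $i$ has $m=\lceil k'\rceil$ good cells $(i,a)$, $a\in S$. Write $(i,a)^*=(\ell(a),\phi a)$. For $u=(i,a)$ and $v=(i,b)$,
$$\Omega(\mathbf 1_u+\mathbf 1_{u^*},\,\mathbf 1_v+\mathbf 1_{v^*})=U(a,b)+\mathbf 1[\ell(a)=\ell(b)]\,U(\phi a,\phi b).$$
The left side equals $\Omega(h^u,h^v)-\Omega(y^u,h^v)-\Omega(\mathbf 1_u+\mathbf 1_{u^*},y^v)$. By (7) and (3), this matrix has trace norm $O(mk^{1/4}+m\sqrt{\delta k})=o(m^{3/2})$. This contradicts (P3).

**Step 4: counting.** Call a coordinate *poor* if it has more than $\sqrt\delta\,k$ bad cells. At most $8\sqrt\delta\,n$ coordinates are poor. Classify each coordinate of a word $x$ in the support, with cell $u$, as

- *paired*, if $u$ is good and $x$ contains $u^*$;
- *minor*, if $u$ is bad and the coordinate is not poor;
- *exceptional*, otherwise.

Given a good $u$, its partner is absent with probability at most $\delta$. So the exceptional set $\mathcal E$ of $X$ has $\mathbb E|\mathcal E|\le9\sqrt\delta\,n$. By subadditivity and concavity of entropy, $H(\mathcal E)=o(n)$.

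Fix an exceptional set of size $j$ and a minor set of size $r$. Repeatedly name the good cell at the first undetermined paired coordinate. Each choice determines two coordinates, so there are at most $k'^{(n-j-r)/2}$ possibilities. By Proposition 4.7, each has at most $(e^2\sqrt K)^j(e^2\delta^{1/4}\sqrt k)^r$ completions. Summing over minor sets, at most
$$k'^{\,n/2}\,(e^2\sqrt{t_0})^j\,(1+e^2\delta^{1/4})^n$$
words have the given exceptional set. Consequently
$$H(\mu)\le n\big(\tfrac12\ln k+\tfrac12\ln(1+\varepsilon)+o(1)\big).$$
For large $q$ this contradicts (8). So no such pool exists, and (1) gives the lower bound on $\mathcal I_\infty$. This completes the proof of Theorem 4.1. ∎

## 5. Perturbed utilities

The argument above uses the exact equalities that define a pool. We now show that a gain of nearly $q$ remains without them.

**Theorem 5.1 (The gain is robust).** W.h.p., a random tournament sender $U$ has the following property. For every $\varepsilon\ge0$ and every utility $U'$ with $\max_{a,b}|U'(a,b)-U(a,b)|\le\varepsilon$,
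$$\Xi(U')\le q^{10\varepsilon}\ln^8q,\qquad\mathcal I_\infty(U')\ge q^{1-10\varepsilon}/\ln^8q .$$

*Proof.* Assume (P1) and (P2). Let $A$ be a clique of $G_F^n$ or an independent set of $G_L^n$ for $U'$. In either case $U_n(x,y)\le2\varepsilon n$ for all $x,y\in A$. It suffices to show that $|A|^{1/n}\le q^{10\varepsilon}\ln^8q$.

Prune the prefix tree of $A$ from the leaves upwards. At each depth, keep the dyadic class of child counts that carries the most leaves, and trim these counts to a common power of two. Every remaining prefix of length $i-1$ then has the same number $m_i$ of extensions, and
$$\prod_im_i\ge|A|/(2+2\log_2q)^n .$$

We generate two uniform words $X,Y$ of the pruned set together, one letter at a time. Consider step $i$, and put $m=m_i$. Let $S,S'$ be the available next symbols for $X$ and $Y$. Let $p,\bar p$ be the conditional means of $\chi(X),\chi(Y)$, and let $p^a,\bar p^b$ be their updates after the letters $a,b$. Put
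$$d=\frac1m\sum_{a\in S}\sum_lD(p^a_{[l]}\|p_{[l]}),$$
and define $\bar d$ similarly. By the chain rule, the expectations of $d$ sum over all steps to $\sum_lH(X_l)\le n\ln q$. The same holds for $\bar d$.

Call the step *active* if $m\ge\ln^6q$ and $d,\bar d\le\ln^2q$. Let $\tilde U$ be $U[S,S']$ with its row and column means removed, so $|\tilde U|\le4$. At an active step, draw $(a,b)$ with probability $m^{-2}(1+\tilde U(a,b)/4)$. At other steps, draw $a$ and $b$ independently and uniformly. Both marginals are uniform in each case.

The matrix $\Gamma(a,b)=\Omega(p^a-p,\,\bar p^b-\bar p)$ has zero row and column sums. So the expected increment of $\Omega(p,\bar p)$ is zero at an inactive step. At an active step it is $\langle U[S,S'],\Gamma\rangle/4m^2$, which we now estimate.

By (P1) applied to $S\cup S'$, $\|U[S,S']\|\le C\sqrt{m\ln q}$. Coordinate $i$ contributes
$$\|\tilde U\|_F^2\ge\|U[S,S']\|_F^2-2\|U[S,S']\|^2\ge m^2-Cm\ln q$$
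to the inner product. On the later coordinates, split both differences by Lemma 4.5 with $\rho=e^2$. The heavy–heavy term contributes at least $-Cm^{3/2}\ln^{5/2}q$, by (P2) and (4). The other three terms have trace norm at most $Cm\ln^2q$ by (3) and (4), so they obey the same bound. Since $m\ge\ln^6q$, the expected increment is at least $1/5$ for large $q$.

The process $\Omega(p,\bar p)$ starts at zero, by skew-symmetry, and ends at $U_n(X,Y)\le2\varepsilon n$. So the expected number of active steps is at most $10\varepsilon n$. By Markov's inequality, the expected number of steps with $\max(d,\bar d)>\ln^2q$ is at most $2n/\ln q$. Hence at most $10\varepsilon n+2n/\ln q$ indices have $m_i\ge\ln^6q$. For large $q$,
$$|A|^{1/n}\le(2+2\log_2q)\,e^2q^{10\varepsilon}\ln^6q\le q^{10\varepsilon}\ln^8q .\qquad∎$$

## 6. Conclusion

We determined how far the advantage of following, found in [1] for single symbols, extends to long blocks. The largest gain per letter is exactly $q/2$. A random rock–paper–scissors sender yields a gain asymptotic to $q/(2\sqrt{\log_2q})$, because it can conceal essentially only what it conceals by pairing coordinates.

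Two questions remain. The largest informativeness rate of a tournament sender lies between $\frac12-o(1)$ and $1+o(1)$ times $q/\sqrt{\log_2q}$, and we have not determined the constant. We also do not know whether gains arbitrarily close to $q/2$ occur on open sets of utilities.
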